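\documentclass[aps,prx,reprint]{revtex4-2}

\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\st}{\text{s}}
\newcommand{\hcs}{\text{HCS}}
\newcommand{\fin}{\text{f}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of bang-bang optimality for a driven granular gas
  in the first Sonine approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We revisit the fastest transition between two steady states of a
  uniformly heated granular gas, described by the non-linear equations
  of the first Sonine approximation. When the driving is confined to a
  bounded interval of non-negative values, we prove that a different
  steady state can be reached in finite time if and only if its
  driving lies strictly inside that interval. The fastest protocol is
  then unique: maximum followed by minimum driving for a hotter
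  target, and the opposite order for a colder one. The proof does not
  use the maximum principle. After an explicit change of variables,
  solutions with ordered drivings can be compared both forwards and
  backwards in time, and optimality follows from two opposite
  inequalities at the switching time. For vanishing lower bound and
  diverging upper bound, the minimum time converges to the expressions
  found by Prados.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A suitably designed time-dependent driving can complete in a finite
time a transition that would take infinitely long at constant
driving. This was demonstrated for a trapped colloidal particle in
Ref.~\cite{martinez}, and the idea has since been applied to many
classical systems---see Ref.~\cite{review} for a review. Once the
driving is constrained, it is natural to ask which protocol is the
fastest.

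Prados posed this question for the non-equilibrium steady states
(NESS) of a uniformly heated granular gas, in the first Sonine
approximation~\cite{prados}. The main result of that work is that the
fastest protocol is a two-step bang-bang: heating at full power and
then free cooling if the target is hotter than the initial state, and
the same steps in reverse order if it is colder. The bang-bang
character was deduced from Pontryagin's maximum
principle~\cite{pontryagin}, and the protocols were constructed for
infinitely strong heating. The proof that additional switchings do not
help was described as lengthy, and deferred.

Ruiz-Pino and Prados later treated the linearised equations
rigorously, by means of the switching theorem for linear
systems~\cite{ruiz}. Their Appendix D, the closest antecedent of the
present work, addresses the non-linear equations. It starts from the
maximum principle and then compares, in the phase plane, bang-bang
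protocols having more steps with the two-step one. More recently,
R\'{\i}os-Monje \textit{et al.} applied the maximum principle to the
same equations with another objective, the extremisation of the
kurtosis~\cite{rios}. They showed, among other things, that the
kurtosis stays between its Gaussian and free-cooling values, and that
a bang taking it away from its steady value does not bring it back in
finite time. We rederive the versions of these two facts that we use.

Here, we give a direct proof for the non-linear Sonine equations, with
any finite non-negative bounds on the driving that strictly enclose
its target value. The idea is to find a variable $x$ with the
following property: if two solutions coincide at some instant, the
less driven one has the larger $x$, both \emph{after and before} that
instant. A competitor at least as fast as a two-step protocol is then
bounded from one side through the initial state and from the other
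side through the final state. At the switching time, the two bounds
force the protocols to be identical. All competitors are handled at
once, so there is no need for conjugate momenta, an abstract existence
theorem for minimisers, the exclusion of singular arcs, or an analysis
of protocols with several switchings.

The tool behind this property is classical. It is the comparison
principle of M\"uller and Kamke for cooperative
systems~\cite{muller,kamke}, extended to systems with inputs in
Ref.~\cite{angeli}. That a planar cooperative system stays cooperative
when time and one coordinate are both reversed is also well
known~\cite{smith}, and forward comparison has been used to show that
constant controls solve certain minimum-time problems~\cite{sootla}.
Our contribution is the change of variables that makes the granular
equations cooperative, together with the two-sided use of the
comparison. The version of the principle that we need is proved below.

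The plan of the paper is the following. Section~\ref{sec:model}
recalls the model, and Sec.~\ref{sec:control} states the result. The
comparison principle is derived in Sec.~\ref{sec:comparison}. In
Sec.~\ref{sec:bang}, we use it to show that two-step protocols are
optimal and that they exist. The limit of infinitely strong heating is
taken in Sec.~\ref{sec:limit}, and Sec.~\ref{sec:discussion} comments
on the scope of the argument. Two elementary estimates are left for
the Appendices.

\section{Evolution equations}\label{sec:model}

The system is a gas of inelastic hard spheres in dimension $d\geq 1$,
with restitution coefficient $0\leq\alpha<1$, driven by a white-noise
force of intensity $\chi\geq 0$~\cite{vannoije}. In the first Sonine
approximation, its state is given by the granular temperature $T$ and
the excess kurtosis $a_{2}$. We write $a_{2}^{\st}$ and $a_{2}^{\hcs}$
for the values of the latter in the NESS and in the homogeneous
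cooling state, and define
\begin{equation}\label{eq:params}
  A=\frac{a_{2}}{a_{2}^{\st}},\quad
  \eps=\frac{3a_{2}^{\st}}{16},\quad
  H=\frac{a_{2}^{\hcs}}{a_{2}^{\st}},\quad
  B=\frac{H}{H-1}.
\end{equation}
Our $A$ and $H$ are called $A_{2}$ and $A_{2}^{\hcs}$ in
Ref.~\cite{prados}. In the dimensionless units of that work, the model
is
\begin{subequations}\label{eq:evol}
\begin{align}
  \dot T&=(1+\eps)\chi-T^{3/2}(1+\eps A),\label{eq:evol-T}\\
  \dot A&=2(B-1)\sqrt{T}\,(H-A)-\frac{2\chi A}{T}.\label{eq:evol-A}
\end{align}
\end{subequations}
All our statements refer to these equations. At $\alpha=1/\sqrt{2}$,
where $a_{2}^{\st}=0$, they are defined by continuity in $\alpha$. The
NESS for a constant driving $\chi>0$ is $T=\chi^{2/3}$, $A=1$.

The only information on the parameters that we need is
\begin{equation}\label{eq:bounds}
  |\eps|\leq\frac{1}{43},\qquad 1<H<\frac{17}{5},
\end{equation}
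which is checked in Appendix~\ref{app:bounds}. For any bounded
measurable $\chi(t)\geq 0$, a solution starting in the region
\begin{equation}
  \calD=\{T>0,\ 0<A<H\}
\end{equation}
exists and remains in $\calD$ at all later times, as shown in
Appendix~\ref{app:region}.

\section{The control problem}\label{sec:control}

Let us fix a target temperature $T_{\fin}>0$, $T_{\fin}\neq 1$, with
steady driving $\chi_{\fin}=T_{\fin}^{3/2}$, and two bounds
$0\leq\chi_{\min}<\chi_{\max}<\infty$. A \emph{connection} of duration
$t_{\fin}$ is a measurable function
$\chi:[0,t_{\fin}]\to[\chi_{\min},\chi_{\max}]$ that takes
$(T,A)=(1,1)$ to $(T_{\fin},1)$. Drivings that agree almost everywhere
are identified. A connection is \emph{two-step} if it equals one bound
up to a time $t_{J}\in(0,t_{\fin})$, and the other bound afterwards.

\medskip
\noindent\textbf{Theorem.}
\textit{A connection exists if and only if}
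\begin{equation}\label{eq:feasible}
  \chi_{\min}<\chi_{\fin}<\chi_{\max}.
\end{equation}
\textit{In that case, there is exactly one connection of minimum
  duration, and it is two-step. It starts with $\chi_{\max}$ if
  $T_{\fin}>1$, and with $\chi_{\min}$ if $T_{\fin}<1$.}
\medskip

Reference~\cite{prados} considers $\chi_{\min}=0$ and lets
$\chi_{\max}\to\infty$. The minimum time in that limit is given by
Eq.~\eqref{eq:tinf} below.

\section{Comparing two protocols}\label{sec:comparison}

\subsection{Change of variables}

With the notation $q=(1+\eps)/4$, we introduce
\begin{equation}\label{eq:xz}
  x=\frac{A^{-q}}{\sqrt{T}},\qquad z=\frac{18+A}{\sqrt{T}}.
\end{equation}
The first variable is a power of $T^{2}A^{1+\eps}$, which was found in
Ref.~\cite{prados} to be conserved under infinitely strong heating.
The ratio
\begin{equation}\label{eq:R}
  \frac{z}{x}=R(A)\equiv(18+A)A^{q}
\end{equation}
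has $R'>0$. Hence $(x,z)$ are smooth coordinates, in which $\calD$ is
the convex wedge $0<z<R(H)x$, and
$\partial_{z}A>0>\partial_{x}A$.

For any smooth function $\phi(A)$, Eqs.~\eqref{eq:evol} give
\begin{align}
  \frac{d}{dt}\frac{\phi}{\sqrt{T}}={}&\frac{1+\eps A}{2}\,\phi
  +2(B-1)(H-A)\phi'\nonumber\\
  &-\frac{2\chi}{T^{3/2}}\,(q\phi+A\phi').
\end{align}
Choosing $\phi=A^{-q}$ and $\phi=18+A$, we get
\begin{subequations}\label{eq:evol-xz}
\begin{align}
  \dot x&=f(x,z)\equiv V(A),\\
  \dot z&=g(x,z,\chi)\equiv M(A)-\chi z^{3}N(A),
\end{align}
\end{subequations}
where
\begin{subequations}
\begin{align}
  V&=\tfrac12 A^{-1-q}(A-1)\left[(1+\eps)B+\eps A\right],\\
  M&=\tfrac12(1+\eps A)(18+A)+2(B-1)(H-A),\\
  N&=2\left[q(18+A)+A\right](18+A)^{-3}.
\end{align}
\end{subequations}

These three functions are monotonic for $0<A<H$. Indeed,
Eq.~\eqref{eq:bounds} implies $B-1>5/12$, $(1+\eps)B>1$, $H^{2}<12$,
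and $q(A-1)<\frac{11}{43}\cdot\frac{12}{5}<\frac23$. Therefore,
\begin{subequations}\label{eq:monotone}
\begin{align}
  2A^{2+q}V'&=(1+\eps)B\left[1-q(A-1)\right]\nonumber\\
  &\quad+\eps A\left[q+(1-q)A\right]\nonumber\\
  &>\tfrac13-\tfrac{12}{43}>0,\\
  2M'&=1+\eps(18+2A)-4(B-1)\nonumber\\
  &<1+\tfrac{25}{43}-\tfrac53<0,\\
  (18+A)^{4}N'&=18-5A-\eps(18+A)\nonumber\\
  &>1-\tfrac{22}{43}>0.
\end{align}
\end{subequations}
Since also $N>0$, the partial derivatives of $f$ and $g$ satisfy
\begin{equation}\label{eq:signs}
  f_{z}>0,\qquad g_{x}>0,\qquad g_{\chi}<0
\end{equation}
throughout $\calD$, for every $\chi\geq 0$. Note too that
$\dot x=V(A)$ has the sign of $A-1$.

The number $18$ has no physical meaning. The simpler choice
$z=T^{-1/2}$ gives the wrong sign of $g_{x}$ when $\eps>0$. This is
corrected by a weak dependence on $A$, strong enough to make $M'<0$
and weak enough to keep $N'>0$.

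\subsection{Comparison in both directions of time}

\noindent\textbf{Lemma.}
\textit{Let $(x,z)$ and $(\tilde x,\tilde z)$ be solutions in $\calD$
  on a compact time interval, with bounded measurable drivings
  $0\leq\chi\leq\tilde\chi$. If they coincide at a time $t_{0}$, then}
\begin{equation}\label{eq:comparison}
  x(t)\geq\tilde x(t),\qquad
  (t-t_{0})\left[z(t)-\tilde z(t)\right]\geq 0
\end{equation}
\textit{on the whole interval. Moreover, $x(t)=\tilde x(t)$ only if
  $\chi=\tilde\chi$ almost everywhere between $t_{0}$ and $t$.}
\medskip

\noindent\textit{Proof.} The differences $\delta x=x-\tilde x$ and
$\delta z=z-\tilde z$ obey
\begin{subequations}
\begin{align}
  \delta\dot x&=\bar f_{x}\,\delta x+\bar f_{z}\,\delta z,\\
  \delta\dot z&=\bar g_{x}\,\delta x+\bar g_{z}\,\delta z
  +\bar g_{\chi}\,(\chi-\tilde\chi).
\end{align}
\end{subequations}
A bar denotes the average over the segment from
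$(\tilde x,\tilde z,\tilde\chi)$ to $(x,z,\chi)$. As the wedge is
convex, these averages are bounded functions of time with the signs in
Eq.~\eqref{eq:signs}. We remove the diagonal terms by defining
$X=\delta x\,\exp(-\int_{t_{0}}^{t}\bar f_{x})$ and
$Z=\delta z\,\exp(-\int_{t_{0}}^{t}\bar g_{z})$, which satisfy
\begin{equation}\label{eq:volterra}
  X(t)=\int_{t_{0}}^{t}\!ds\,bZ,\qquad
  Z(t)=\int_{t_{0}}^{t}\!ds\,(cX+h).
\end{equation}
Here $b$ and $c$ are bounded and positive, and $h\geq0$ is
$\tilde\chi-\chi$ times a bounded positive function.

The solution of this linear system is the limit of its Picard
iterates, starting from $X=Z=0$. Each iteration preserves the
inequalities $X\geq 0$ and $(t-t_{0})Z\geq 0$, on either side of
$t_{0}$. This proves Eq.~\eqref{eq:comparison}. If $X(t)=0$, the first
integral in Eq.~\eqref{eq:volterra} forces $Z$ to vanish between
$t_{0}$ and $t$, and then the second one forces $h=0$ almost
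everywhere there. \hfill$\square$

\section{Optimality and existence of two-step protocols}\label{sec:bang}

\subsection{Optimality}\label{sec:optimality}

Assume Eq.~\eqref{eq:feasible}, and let $\chi^{*}$ be a two-step
connection, with duration $t^{*}$ and switching time $t_{J}$. Let
$\chi$ be any connection with $t_{\fin}\leq t^{*}$. We prolong it up
to $t^{*}$ with the value $\chi_{\fin}$, which keeps the gas at the
target. The two solutions then coincide both at $t=0$ and at
$t=t^{*}$.

Suppose that $\chi^{*}$ starts with $\chi_{\max}$. Then
$\chi\leq\chi^{*}$ before $t_{J}$, and $\chi^{*}\leq\chi$ after
$t_{J}$. We apply the Lemma on $[0,t_{J}]$ with $t_{0}=0$, and on
$[t_{J},t^{*}]$ with $t_{0}=t^{*}$, to obtain
\begin{equation}\label{eq:sandwich}
  x(t_{J})\geq x^{*}(t_{J})\quad\text{and}\quad
  x^{*}(t_{J})\geq x(t_{J}).
\end{equation}
If $\chi^{*}$ starts with $\chi_{\min}$, the two inequalities are just
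exchanged. In either case equality holds, and the last assertion of
the Lemma gives $\chi=\chi^{*}$ almost everywhere in $[0,t^{*}]$.
Since $\chi^{*}$ never equals $\chi_{\fin}$, we also have
$t_{\fin}=t^{*}$.

A two-step connection is thus strictly faster than every other
connection. It remains to show that one exists, with the order of the
steps stated in the Theorem, and that Eq.~\eqref{eq:feasible} is
necessary. We work in the $(x,A)$ plane, where the initial state is
$(1,1)$ and the target is $(x_{\fin},1)$, with
$x_{\fin}=T_{\fin}^{-1/2}$.

\subsection{Heating-cooling connection: $T_{\fin}>1$}\label{sec:hc}

Here $x_{\fin}<1$. First, we apply $\chi_{\max}$ to the initial
state. On the segment $A=1$, $x_{\fin}\leq x\leq 1$, we have
$T\leq T_{\fin}$ and thus
\begin{equation}
  \dot A=\frac{2}{T}\left(T^{3/2}-\chi_{\max}\right)<0.
\end{equation}
By continuity, $\dot A<0$ also on every parallel segment $A=1-\eta$
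with small $\eta>0$. The trajectory therefore leaves $A=1$ downwards,
crosses one such segment, and cannot cross it back while
$x\geq x_{\fin}$. After the crossing, $\dot x\leq V(1-\eta)<0$, so
$x_{\fin}$ is reached in finite time. Up to then, the trajectory is a
continuous graph $A=\Gamma(x)$, with $\Gamma(1)=1$ and $0<\Gamma<1$ on
$[x_{\fin},1)$.

Second, we follow the solution with $\chi_{\min}$ backwards in time
from the target. While it is in $\calD$, the Lemma compares it with
the gas resting at the target under $\chi_{\fin}>\chi_{\min}$. This
gives $x>x_{\fin}$ and $z\leq R(1)x_{\fin}$, whence
\begin{equation}\label{eq:backward}
  R(A)\leq R(1)\,\frac{x_{\fin}}{x}<R(1).
\end{equation}
Thus $A<1$, and $x$ grows as time runs backwards. By
Eq.~\eqref{eq:backward} again, after any initial interval $A$ stays
bounded away from $1$, so the rate of growth of $x$ stays bounded away
from zero. Consequently, this solution enters the compact set
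\begin{equation}
  \{x_{\fin}\leq x\leq 1,\ \Gamma(x)\leq A\leq 1\}\subset\calD
\end{equation}
and leaves it in finite time. It cannot do so through $x=x_{\fin}$ or
$A=1$, so it meets the graph of $\Gamma$ at a point with
$x_{\fin}<x<1$. Switching from $\chi_{\max}$ to $\chi_{\min}$ at that
point yields the connection.

\subsection{Cooling-heating connection: $T_{\fin}<1$}\label{sec:ch}

Now $x_{\fin}>1$, and the construction is the mirror image of the
previous one. Under $\chi_{\min}$, we have $\dot A>0$ on the segment
$A=1$, $1\leq x\leq x_{\fin}$. The trajectory from the initial state
thus reaches $x_{\fin}$ along a graph with $1<\Gamma<H$ on
$(1,x_{\fin}]$. For the backward solution from the target with
$\chi_{\max}$, the Lemma gives $x<x_{\fin}$ and
$R(A)\geq R(1)x_{\fin}/x>R(1)$. This solution therefore leaves the set
$\{1\leq x\leq x_{\fin},\ 1\leq A\leq\Gamma(x)\}$ in finite time,
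through the graph, and there we switch from $\chi_{\min}$ to
$\chi_{\max}$.

\subsection{Unreachable targets}

If Eq.~\eqref{eq:feasible} fails, any connection has either
$\chi\leq\chi_{\fin}$ or $\chi\geq\chi_{\fin}$ at all times. We compare
it with the gas resting at the target, taking $t_{0}=t_{\fin}$. The
Lemma gives $\delta x\,\delta z\leq 0$ at $t=0$. But both states have
$A=1$ at that time, so $\delta x\,\delta z=19(1-x_{\fin})^{2}>0$. This
contradiction completes the proof of the Theorem.

\section{Minimum connecting time for infinitely strong heating}
\label{sec:limit}

Let us set $\chi_{\min}=0$ and write $T_{>}=\max(1,T_{\fin})$,
$T_{<}=\min(1,T_{\fin})$. In both protocols, the cooling step has one
end at the hotter NESS, and the heating step has one end at the colder
NESS. Dividing Eq.~\eqref{eq:evol-T} by Eq.~\eqref{eq:evol-A} for
$\chi=0$ and integrating, we find that the cooling step lies on the
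curve
\begin{equation}\label{eq:cooling}
  \frac{2\ln(T/T_{>})}{H-1}=\eps(A-1)+(1+\eps H)\ln\frac{H-A}{H-1},
\end{equation}
which does not depend on $\chi_{\max}$.

Along this curve $A$ increases with time, so $x$ is a strictly
decreasing function of $A$ on $(0,1]$ and a strictly increasing one on
$[1,H)$. Its minimum is $T_{>}^{-1/2}$, and it diverges at both
ends. On each side of $A=1$ there is then exactly one point with
$x=T_{<}^{-1/2}$, that is,
\begin{equation}\label{eq:J}
  T_{J}^{2}A_{J}^{1+\eps}=T_{<}^{2}.
\end{equation}
We take the one with $A_{J}<1$ if $T_{\fin}>1$, and the one with
$A_{J}>1$ if $T_{\fin}<1$.

In Secs.~\ref{sec:hc} and \ref{sec:ch}, $x$ moves monotonically from
$1$ to $x_{\fin}$. For finite $\chi_{\max}$, the switching point thus
lies on the arc of Eq.~\eqref{eq:cooling} between $A=1$ and $A=A_{J}$.
In particular, the temperature at the end of the heating step is below
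a constant $\bar T$ independent of $\chi_{\max}$. For large
$\chi_{\max}$, heating gives $\dot T\geq\chi_{\max}/2$ whenever
$T\leq\bar T$. The temperature cannot exceed $\bar T$ during this
step, since it could not come back, and so the step lasts at most
$2\bar T/\chi_{\max}$. Meanwhile, $A^{-q}=x\sqrt{T}$ is uniformly
bounded, and so is $\dot x=V(A)$. The value of $x$ at the switching
point therefore tends to $T_{<}^{-1/2}$, and the point itself tends to
$(T_{J},A_{J})$.

We conclude that, as $\chi_{\max}\to\infty$, the heating becomes
instantaneous and the minimum time converges to
\begin{equation}\label{eq:tinf}
  t_{\infty}=\left|\int_{T_{>}}^{T_{J}}
    \frac{dT}{T^{3/2}\left[1+\eps A(T)\right]}\right|,
\end{equation}
with $A(T)$ defined by Eq.~\eqref{eq:cooling}. Raising $\chi_{\max}$
only enlarges the set of connections, so $t_{\infty}>0$ is also the
infimum of the connecting time over all bounded non-negative drivings.
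Equations~\eqref{eq:cooling}--\eqref{eq:tinf} are those obtained in
Ref.~\cite{prados} for $T_{\fin}>1$ and $T_{\fin}<1$. The approximate
closed forms used there follow by putting $\eps=0$ in them.

\section{Discussion}\label{sec:discussion}

We have proved that, in the first Sonine approximation and with
bounded driving, the fastest route between two NESS is a two-step
bang-bang whenever a route exists. The model-specific work consists of
the three inequalities in Eq.~\eqref{eq:monotone}. Once they are
known, optimality and uniqueness reduce to Eq.~\eqref{eq:sandwich}.

The mechanism has a simple mechanical reading. The driving does not
act on $x$ directly, but only on its rate of change, so $x$ behaves as
a position and $-\chi$ as a force. A particle released from rest
cannot get ahead of one that accelerates as hard as possible. A
particle that has to stop at a given place and time cannot lag behind
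one that brakes as hard as possible. The signs in
Eq.~\eqref{eq:signs} guarantee that both statements survive the
dependence of the force on the state. For this reason, the Lemma and
Sec.~\ref{sec:optimality} apply unchanged to any $C^{1}$ system
$\dot x=f(x,z)$, $\dot z=g(x,z,\chi)$ having those signs on a convex
open invariant region, provided that the target is stationary for a
driving strictly between the bounds.

The backward comparison is specific to two variables.
Reference~\cite{prados} also suggests, by counting adjustable
parameters, that $n$ bangs should be optimal for non-linear systems
with $n$ variables. That suggestion is offered there as a physical
argument, and we make no claim about it. For linear systems with real
eigenvalues, such as a harmonically trapped overdamped particle
controlled through the bath temperature, the number of switchings is
governed by classical results~\cite{pontryagin,patron}. It would be
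interesting to know whether a comparison argument can also bound that
number when further Sonine coefficients are retained.

\appendix

\section{Bounds on the parameters}\label{app:bounds}

The steady and free-cooling values of the excess kurtosis used in
Ref.~\cite{prados} are $16(1-\alpha)(1-2\alpha^{2})$ divided,
respectively, by
\begin{subequations}
\begin{align}
  D_{\st}&=73+56d-24d\alpha-105\alpha+30(1-\alpha)\alpha^{2}\nonumber\\
  &=8(d-1)(7-3\alpha)+(1-\alpha)(129+30\alpha^{2}),\\
  D_{\hcs}&=25+2\alpha^{2}(\alpha-1)+24d+\alpha(8d-57)\nonumber\\
  &=8(d-1)(3+\alpha)+(1-\alpha)(49-2\alpha^{2}).
\end{align}
\end{subequations}
For $d\geq 1$ and $0\leq\alpha<1$, we have
$D_{\st}\geq 129(1-\alpha)$, so $|\eps|\leq 3/129=1/43$. Moreover,
$H=D_{\st}/D_{\hcs}$ is a weighted mean of
\begin{equation}
  \frac{7-3\alpha}{3+\alpha}\in\left(1,\tfrac73\right]
  \quad\text{and}\quad
  \frac{129+30\alpha^{2}}{49-2\alpha^{2}}\in
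  \left(1,\tfrac{159}{47}\right).
\end{equation}
Since $159/47<17/5$, Eq.~\eqref{eq:bounds} follows.

\section{Invariance of the region $\calD$}\label{app:region}

Consider a solution starting in $\calD$, with bounded measurable
$\chi\geq0$. As long as it exists with $T>0$, we define
$r=2(B-1)\sqrt{T}+2\chi/T$ and write Eq.~\eqref{eq:evol-A} in the two
forms
\begin{subequations}
\begin{align}
  \left(\frac{d}{dt}+r\right)A&=2B\sqrt{T},\\
  \left(\frac{d}{dt}+r\right)(H-A)&=\frac{2\chi H}{T}.
\end{align}
\end{subequations}
The right-hand sides are non-negative, so $A$ and $H-A$ remain
positive. Then $0<1+\eps A<2$, and Eq.~\eqref{eq:evol-T} gives
$-2T^{3/2}\leq\dot T\leq 2\chi$. The temperature can neither vanish
nor diverge in finite time, and the solution therefore stays in
$\calD$ for all later times.

\end{document}
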